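# A Short Proof of the Asymptotic Expansion for Cross-Validation Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai, Chen, Li and Lin (2022) fit the multiple-index model by minimizing a leave-one-out criterion over low-rank metrics. Their main theorem expands this criterion into a squared bias and a variance. We give a short, self-contained proof. Given the predictors, the criterion is a quadratic polynomial in the errors, and one symmetrization inequality controls its entire fluctuation. The only concentration results quoted are Bernstein's and Hoeffding's inequalities for independent sums. The expansion is obtained uniformly in both the bandwidths and the directions, and any error moment above the second suffices. The consistency theorem follows from the same argument.

*Key words and phrases:* Cross-validation, Multiple-index model, Nonparametric regression, Symmetrization.

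## 1. Introduction

A kernel smoother averages the responses of nearby observations, so its accuracy depends on how distance is measured. Weinberger and Tesauro (2007) proposed choosing a Mahalanobis distance by minimizing the leave-one-out prediction error. A distance of low rank also reduces the dimension, which suits the multiple-index model

$$Y=f(X)+\epsilon,\qquad f(x)=g(L_0^\top x),\qquad E(\epsilon\mid X)=0. \tag{1.1}$$

Here $g$ is unknown and $L_0$ is a $p\times r$ matrix whose orthonormal columns span the central mean subspace. Dai et al. (2022) analysed the method in this model under the name *cross-validation metric learning* (CVML). Their Theorem 1 gives consistency. Their Theorem 2, on which the rates of convergence rest, is an asymptotic expansion of the criterion.

Such expansions have a long history. Härdle and Marron (1985) treated bandwidth selection, and Härdle, Hall and Ichimura (1993) treated the joint choice of a bandwidth and a single index. The classical route splits the criterion into many sums, bounds high moments of each, and takes a union bound over a fine grid. It assumes that the errors have moments of all orders. Li (1987) studied cross-validation of linear smoothers through linear and quadratic forms in the errors, for discrete families of smoothers. For matrix bandwidths, Conn and Li (2019) proved an oracle inequality for $K$-fold cross-validation with bounded responses, and Moriyama (2026) studied mean squared errors when some bandwidths diverge. The proofs of Dai et al. (2022) are in an online supplement that we have not seen, so our comparison of methods is with the classical route.

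In this paper, we keep the grid and the quadratic-form viewpoint, but we do not split the fluctuation into terms. For any polynomial $P$ of degree at most two,

$$P(e)-P(e')=\sum_i(e_i-e_i')\,\partial_iP\Big(\frac{e+e'}2\Big). \tag{1.2}$$

Exchanging $e_i$ and $e_i'$ reverses the sign of the $i$th summand and changes nothing else. Applied to the errors and an independent copy, (1.2) therefore turns the linear, diagonal and off-diagonal parts of the criterion into a single sum with random signs. What remains involves only the predictors, and a crude bound on three kernel averages handles it. The proof needs no U-statistics, decoupling, truncation or high-moment calculations.

The ingredients of this device are known. For Gaussian vectors, (1.2) is the usual polarization step; see Bednorz, Martynek and Meller (2026) for a recent use. Random exchanges with an independent copy appear in de la Peña and Montgomery-Smith (1994). For linear $P$, our Lemma 2 is the symmetrization proof of Nemirovski's inequality (Dümbgen et al., 2010). Ziemann (2025) avoids decoupling by a different argument for sub-Gaussian variables. Our contribution is the resulting proof for cross-validation.

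Section 2 states the results and Section 3 discusses them. The conditions are listed in the Appendix, and complete proofs follow it.

## 2. The cross-validation criterion

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1.1), with the structural dimension $r$ known. The predictors lie in a bounded set $\Omega$. The weight $w$ is bounded, positive on a set $\Omega^\circ$ and zero elsewhere, and the closure $T$ of $\Omega^\circ$ lies in the interior of $\Omega$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and use dots for derivatives.

Let $(L_1\ L_2)$ be a $p\times p$ orthogonal matrix with $L_1$ of size $p\times r$. For $h\in(0,\infty)^r$, put $H=\operatorname{diag}(h)$, $v=h_1\cdots h_r$ and $\theta=(L_1,h)$. The metric is $M=L_1H^{-2}L_1^\top$ and the kernel is $K_M(x)=v^{-1}K(x^\top Mx)$. With $w_i=w(X_i)$, the criterion is

$$\mathrm{CM}_n(\theta)=\frac1n\sum_{i=1}^n w_i\left\{\frac{\sum_{j\ne i}Y_jK_M(X_j-X_i)}{\sum_{j\ne i}K_M(X_j-X_i)}-Y_i\right\}^2,$$

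where $0/0=0$. Fix $0<\delta<1$ and a sequence $\delta_n\to0$, and let

$$\Theta_n=\{\theta:\ \|h\|\le\delta_n,\ v>n^{-\delta}\}.$$

Finally, define

$$\eta_0=\frac1n\sum_iw_i\epsilon_i^2,\qquad \rho=\|L_0^\top L_2\|,\qquad N=nv,\qquad a_\theta=\rho^2+\|h\|^4+\frac1N.$$

### 2.1. Consistency and asymptotic expansion

**Theorem 1** (Consistency)**.** *Assume (C1)–(C5). Let $\hat\theta=(\hat L_1,\hat h)$ lie in $\Theta_n$ with probability tending to one and satisfy $\mathrm{CM}_n(\hat\theta)\le\inf_{\Theta_n}\mathrm{CM}_n+o_p(1)$. Then the span of $\hat L_1$ converges to that of $L_0$, that is, $\|L_0^\top(I_p-\hat L_1\hat L_1^\top)\|\to0$ in probability.*

Let $f_X$ and $f_r$ be the densities of $X$ and $L_0^\top X$. Put $k(s)=K(\|s\|^2)$ for $s\in\mathbb R^r$, and define $R_1I_r=\int ss^\top k(s)\,ds$ and $R_2=\int k^2(s)\,ds$. Throughout, $u=L_0^\top t$.

**Theorem 2** (Asymptotic expansion)**.** *Assume (C1)–(C3) and (C5), and let $\rho_n\to0$. Uniformly over $\theta\in\Theta_n$ with $\rho\le\rho_n$,*

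$$\mathrm{CM}_n(\theta)-\eta_0=\int\psi_\theta^2(t)\frac{w(t)f_X(t)}{f_r^2(u)}\,dt+\frac{R_2V_0}{nh_1\cdots h_r}+o_p(a_\theta), \tag{2.1}$$

*where*

$$\begin{aligned}
\psi_\theta(t)&=\dot g(u)^\top L_0^\top L_2\,b(t)+R_1\operatorname{tr}\{HL_1^\top L_0A(u)L_0^\top L_1H\},\\
A(u)&=\tfrac12\ddot g(u)f_r(u)+\dot g(u)\dot f_r(u)^\top,\\
b(t)&=L_2^\top E(X-t\mid L_0^\top X=u)\,f_r(u),\\
V_0&=\int\sigma^2(u)\frac{w(t)f_X(t)}{f_r(u)}\,dt.
\end{aligned}$$

**Remark 1.** Uniformity means that the supremum over $\theta$ of the absolute remainder divided by $a_\theta$ tends to zero in probability. Thus (2.1) may be evaluated at a data-driven $\theta$. The bandwidths may have different orders, and no relation between $\rho$ and $h$ is imposed.

**Remark 2.** Dai et al. write $b$ with an orthonormal basis $L_0^\perp$ of the orthogonal complement of $L_0$ in place of $L_2$. The criterion is unchanged when $L_2$ is rotated within its span, so the two bases must be matched, in the sense that $L_2-L_0^\perp\to0$. The two versions of $\psi_\theta$ then differ by $o(\rho)$, and the two versions of (2.1) are equivalent.

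### 2.2. Reduction to a nonrandom criterion

Both theorems come from one approximation, valid for all directions. Let $d_\theta(t)=EK_M(X-t)$. For $t\in T$, define the bias and the scaled variance

$$\beta_\theta(t)=\frac{E[K_M(X-t)\{f(X)-f(t)\}]}{d_\theta(t)},\qquad \nu_\theta(t)=\frac{vE\{K_M^2(X-t)\sigma^2(L_0^\top X)\}}{d_\theta^2(t)},$$

and put

$$\Lambda_n(\theta)=\int\{\beta_\theta^2(t)+\nu_\theta(t)/N\}\,w(t)f_X(t)\,dt.$$

**Proposition 1.** *Under (C1)–(C3) and (C5),*

$$\sup_{\theta\in\Theta_n}\frac{|\mathrm{CM}_n(\theta)-\eta_0-\Lambda_n(\theta)|}{a_\theta}\to0\quad\text{in probability.}$$

Theorem 2 then follows by Taylor's formula, and Theorem 1 by compactness.

## 3. Discussion

The classical argument needs high error moments to pay for a union bound over a grid of polynomial size. Here the union bound is taken over random signs with the errors held fixed, so it costs only a logarithm. This step uses the smoothing matrix only through bounds on its entries and on its row and column sums, and may therefore be useful for other linear smoothers. We have not revisited the rate corollary of Dai et al. or their procedure for selecting the dimension.

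## Appendix: Assumptions and remarks

(C1) [*Design.*] The density $f_X$ vanishes outside $\Omega$ and is positive in its interior. Either $f_X$ is Lipschitz on $\mathbb R^p$, or $\Omega$ is convex and $f_X$ is Lipschitz on $\Omega$.

(C2) [*Link.*] The gradient $\dot g$ is Lipschitz.

(C3) [*Kernel.*] The function $K$ is nonnegative and Lipschitz, has bounded support, and satisfies $\int k(s)\,ds=1$.

(C4) [*Identifiability.*] If $\ell^\top\dot f$ vanishes throughout the interior of $\Omega^\circ$, then $L_0^\top\ell=0$.

(C5) [*Errors.*] We have $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)=\sigma^2(L_0^\top X)$, with $\sigma^2$ bounded and continuous. Also $E|\epsilon|^q<\infty$ for some $q>2$.

Conditions (C2), (C3) and (C5) follow from the assumptions of Dai et al., who take $q=4$. They also take $f_X$ to be twice continuously differentiable with bounded support, which gives the first alternative in (C1).

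The second alternative allows a jump at the boundary, as for a uniform design on a cube. If jumps are allowed, some restriction on $\Omega$ is necessary. Let $X$ be uniform on $([-1,1]\times[0,1])\cup([0,1]\times[1,2])$, with $Y=X^{(1)}$, $L_1=L_0=(1,0)^\top$ and $h=n^{-1/5}$. Let $w$ be the indicator of a small disc about $(0,1/2)$. Both leading terms in (2.1) vanish. However, the jump of $f_r$ at zero creates a bias of order $h$ on a strip of width of order $h$. The criterion is then of order $h^3$, whereas $a_\theta=2h^4$.

Condition (C4) is used only for Theorem 1. Dai et al. state identifiability on all of $\mathbb R^p$, and we read it on the region where the criterion is evaluated. Some such localization is unavoidable: if $g$ is constant on a large ball and varies only outside it, the law of the data does not depend on $L_0$.

## Supplementary Material: Proofs

The positive constants $c$ and $C$ do not depend on $n$, $\theta$ or the point of evaluation, and $n$ is taken large. We use two textbook inequalities (Boucheron, Lugosi and Massart, 2013, Chapter 2).

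- *Bernstein.* If $\zeta_1,\dots,\zeta_m$ are i.i.d. with $|\zeta_1|\le\tau$ and $E\zeta_1^2\le\tau$, then $\Pr(|\bar\zeta-E\zeta_1|>x)\le2e^{-mx^2/(4\tau)}$ for $0<x\le1$.
- *Hoeffding.* If $\xi$ is a vector of independent fair signs and $z$ is fixed, then $\Pr\{(\xi^\top z)^2>x\|z\|^2\}\le2e^{-x/2}$ for $x>0$.

### S1. Bias and variance

For $\varphi(x)=1$, $x$ or $f(x)$, let

$$F_\varphi(t,L_2)=\int_{\mathbb R^{p-r}}(\varphi f_X)(t+L_2z)\,dz,$$

with $F_\varphi=\varphi f_X$ if $r=p$. Thus $F_1(t,L_2)$ is the density of $L_1^\top X$ at $L_1^\top t$, and $F_1\le C$ everywhere. For $t$ in a small fixed neighborhood of $T$, we have $F_1\ge c$, and $F_\varphi$ is Lipschitz in $(t,L_2)$.

The Lipschitz property is immediate under the first alternative in (C1). Under the second, let $J=\{z:t+L_2z\in\Omega\}$, and define $J'$ likewise from $(t',L_2')$. By convexity, $\Omega$ contains the ball of radius $c\lambda$ about $t+(1-\lambda)L_2z$ whenever $z\in J$ and $0<\lambda<1$. For nearby arguments, taking $\lambda=C(\|t-t'\|+\|L_2-L_2'\|)$ gives $(1-\lambda)J\subset J\cap J'$, and likewise for $J'$. So $J\triangle J'$ has volume $O(\lambda)$, while on $J\cap J'$ the integrands differ by $O(\lambda)$.

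Write $S=H^{-1}L_1^\top(X-t)$ and $\langle Z\rangle=E\{K_M(X-t)Z\}$. For any continuous $\chi$, the substitution $x=t+L_1Hs+L_2z$ gives

$$\langle\chi(S)\varphi(X)\rangle=\int k(s)\chi(s)F_\varphi(t+L_1Hs,L_2)\,ds. \tag{S.1}$$

In particular, $d_\theta\le C$ everywhere and $d_\theta\ge c$ on $T$. With $U=L_0^\top L_1$ and $t\in\Omega$, we also have, wherever the kernel is nonzero,

$$\Delta:=L_0^\top(X-t)=UHS+L_0^\top L_2L_2^\top(X-t)=O(\|h\|+\rho). \tag{S.2}$$

**Lemma 1.** *For $\theta\in\Theta_n$ and $t\in T$, we have $|\beta_\theta(t)|\le C(\rho+\|h\|^2)$ and $\nu_\theta(t)\le C$. Along any sequence with $\rho+\|h\|\to0$, for almost every $t\in T$,*

$$\beta_\theta(t)=\frac{\psi_\theta(t)}{f_r(u)}+o(\rho+\|h\|^2),\qquad \nu_\theta(t)\to\frac{R_2\sigma^2(u)}{f_r(u)}.$$

*Proof.* By the polar decomposition, choose the basis $L_0^\perp$ so that $L_0^{\perp\top}L_2$ is positive semidefinite, with eigenvalues $\lambda_j\in[0,1]$. Then

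$$\|L_2-L_0^\perp\|^2=2\sum_j(1-\lambda_j)\le2\sum_j(1-\lambda_j^2)=2\rho^2.$$

Hence $L_2$ may be replaced by $L_0^\perp$ in (S.1) at a cost of $O(\rho)$. In particular,

$$\langle\chi(S)\rangle=\int k(s)\chi(s)f_r(u+UHs)\,ds+O(\rho).$$

Since $k$ is even and $f_r$ is Lipschitz near $u$, this gives $\langle S\rangle=O(\rho+\|h\|)$. By (S.2), both $\langle\Delta\rangle$ and $\langle\|\Delta\|^2\rangle$ are $O(\rho+\|h\|^2)$. The bound on $\beta_\theta$ now follows from (C2), and the bound on $\nu_\theta$ from $vK_M\le C$.

By Rademacher's theorem, the Lipschitz functions $\dot g$ and $f_r$ are differentiable at $u$ for almost every $t\in T$. For such $t$,

$$\begin{gathered}
\langle1\rangle\to f_r(u),\qquad \langle k(S)\rangle\to R_2f_r(u),\qquad \langle SS^\top\rangle\to R_1f_r(u)I_r,\\
\langle S\rangle=R_1HU^\top\dot f_r(u)+o(\|h\|)+O(\rho),\qquad L_2^\top\langle X-t\rangle=b(t)+o(1).
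\end{gathered}$$

The first two limits, (S.2) and the continuity of $\sigma^2$ give the limit of $\nu_\theta$. With $G=UH^2U^\top$, the others give, up to $o(\rho+\|h\|^2)$,

$$\langle\Delta\rangle=R_1G\dot f_r(u)+L_0^\top L_2b(t),\qquad \langle\Delta\Delta^\top\rangle=R_1f_r(u)G.$$

Insert these into Taylor's formula

$$f(X)-f(t)=\dot g(u)^\top\Delta+\tfrac12\Delta^\top\ddot g(u)\Delta+o(\|\Delta\|^2).$$

The result is $d_\theta\beta_\theta=\psi_\theta+o(\rho+\|h\|^2)$, and $d_\theta(t)\to f_r(u)$. ∎

### S2. Symmetrization

**Lemma 2.** *Let $\epsilon\in\mathbb R^n$ have independent square-integrable coordinates, and let $\epsilon'$ be an independent copy. For polynomials $P_1,\dots,P_m$ of degree at most two, define $Z_l\in\mathbb R^n$ by $Z_{li}=(\epsilon_i-\epsilon_i')\,\partial_iP_l\{(\epsilon+\epsilon')/2\}$. Then, for $\gamma=1,2$,*

$$E\max_l|P_l(\epsilon)-EP_l(\epsilon)|^\gamma\le\{2+2\log(2m)\}^{\gamma/2}\,E\max_l\|Z_l\|^\gamma.$$

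*Proof.* By Jensen's inequality and (1.2), the left side is at most $E\max_l|\sum_iZ_{li}|^\gamma$. Exchanging $\epsilon_i$ and $\epsilon_i'$ preserves the joint law, reverses the $i$th coordinate of every $Z_l$, and fixes the other coordinates. The last expectation therefore equals $E\max_l|\xi^\top Z_l|^\gamma$, where $\xi$ is an independent vector of fair signs.

Given $(\epsilon,\epsilon')$, Hoeffding's inequality shows that $\max_l(\xi^\top Z_l)^2$ exceeds $x\max_l\|Z_l\|^2$ with probability at most $\min(1,2me^{-x/2})$. The integral of this bound over $x>0$ is $2+2\log(2m)$, which proves the case $\gamma=2$. For $\gamma=1$, take the square root of the conditional bound before averaging. ∎

### S3. Proof of Proposition 1

Let $\Gamma_n\subset\Theta_n$ be an $n^{-6}$-net with at most $n^C$ points. One exists because $\Theta_n$ is a bounded set of fixed dimension. In Steps 1 and 2, $\theta$ ranges over $\Gamma_n$. Since $v\le\|h\|\le1$,

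$$na_\theta\ge n\|h\|^4+\|h\|^{-1}\ge n^{1/5}. \tag{S.3}$$

**Step 1: the conditional mean.** Given $X_i=t$, consider the averages over $j\ne i$ of

$$K_M(X_j-t),\qquad K_M(X_j-t)\frac{f(X_j)-f(t)}{\rho+\|h\|},\qquad vK_M^2(X_j-t)\sigma_j^2,$$

where $\sigma_j^2=\sigma^2(L_0^\top X_j)$. By (S.2), each summand is at most $CK_M(X_j-t)$ in absolute value. As $K_M\le C/v$ and $d_\theta\le C$, Bernstein's inequality applies with $\tau=C/v$. By Lemma 1, it also applies with $\tau=C$ to the average over $i$ of

$$w_i\{\beta_\theta^2(X_i)+\nu_\theta(X_i)/N\}/a_\theta,$$

whose mean is $\Lambda_n(\theta)/a_\theta$.

Let $\mathcal E_n$ be the event that all these averages, for all $i$ and $\theta$, are within $N^{-1/3}$ of their means, and that $\sum_iE(|\epsilon_i|^q\mid X_i)\le Cn$. Each average fails with probability at most $2\exp(-cN^{1/3})$, and $N>n^{1-\delta}$. A union bound and the law of large numbers give $\Pr(\mathcal E_n)\to1$. The event depends only on the predictors. Fix them in $\mathcal E_n$, and write $E_X$ for the conditional expectation.

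Call the first average $\hat d_i$. Then $\hat d_i\le C$ for all $i$, and $\hat d_i\ge c$ when $w_i>0$. Put

$$W_{ij}=\frac{K_M(X_j-X_i)}{(n-1)\hat d_i}\quad\text{if }j\ne i\text{ and }w_i>0,$$

and $W_{ij}=0$ otherwise. Since the kernel is even,

$$0\le W_{ij}\le C/N,\qquad \sum_jW_{ij}\le1,\qquad \sum_iW_{ij}\le\hat d_j/c\le C. \tag{S.4}$$

Let $B_i=\sum_jW_{ij}\{f(X_j)-f(X_i)\}$. For $w_i>0$, taking ratios of the three kernel averages gives

$$B_i=\beta_\theta(X_i)+O\{(\rho+\|h\|)N^{-1/3}\},\qquad \sum_jW_{ij}^2\sigma_j^2=\frac{\nu_\theta(X_i)+O(N^{-1/3})}N. \tag{S.5}$$

Both $\rho$ and $\|h\|N^{-1/4}$ are at most $a_\theta^{1/2}$, so the error in $B_i$ is $O(a_\theta^{1/2}N^{-1/12})$. With Lemma 1, this also gives $\|B\|_\infty\le Ca_\theta^{1/2}$.

Now write $\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$. Then $n\{\mathrm{CM}_n(\theta)-\eta_0\}=P_\theta(\epsilon)$, where

$$P_\theta(e)=\sum_iw_i\big[\{B_i+(We)_i-e_i\}^2-e_i^2\big].$$

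Using $W_{ii}=0$, then (S.5) and the fourth average, we obtain

$$\frac1nE_XP_\theta(\epsilon)=\frac1n\sum_iw_i\Big(B_i^2+\sum_jW_{ij}^2\sigma_j^2\Big)=\Lambda_n(\theta)+O(a_\theta N^{-1/12}). \tag{S.6}$$

**Step 2: the fluctuation.** The errors are conditionally independent and centered. We apply Lemma 2 first to the gradient of $P_\theta$ and then to $P_\theta$ itself. With $D=\operatorname{diag}(w_i)$,

$$\tfrac12\nabla P_\theta(e)=(W-I)^\top DB+Qe,\qquad Q=W^\top DW-W^\top D-DW.$$

By (S.4), the constant term has entries of order $O(a_\theta^{1/2})$, and each row $Q_i$ satisfies $\|Q_i\|_\infty\le C/N\le Ca_\theta$ and $\|Q_i\|_1\le C$. Define $q'$ by $1/q+1/q'=1/2$. Then $\|Q_i\|_{q'}\le Ca_\theta^{1/2+1/q}$, and Hölder's inequality gives

$$\sum_jQ_{ij}^2(\epsilon_j-\epsilon_j')^2\le Ca_\theta^{1+2/q}\|\epsilon-\epsilon'\|_q^2.$$

On $\mathcal E_n$ we have $E_X\|\epsilon-\epsilon'\|_q^2\le Cn^{2/q}$.

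Let $\Phi(e)=\max_\theta\|\nabla P_\theta(e)\|_\infty/a_\theta$ and $\kappa=(1/2-1/q)/5>0$. Apply Lemma 2 with $\gamma=2$ to the $n|\Gamma_n|$ linear forms $(Qe)_i/a_\theta$. With (S.3), this yields

$$E_X\Phi^2(\epsilon)\le C\max_\theta\big(a_\theta^{-1}+n^{2/q}a_\theta^{-1+2/q}\log n\big)\le Cn^{1-2\kappa}\log n.$$

As $\Phi^2$ is convex, the same bound holds at $(\epsilon+\epsilon')/2$. Also $E_X\|\epsilon-\epsilon'\|^2\le Cn$. Lemma 2 with $\gamma=1$ and the Cauchy–Schwarz inequality now give

$$E_X\max_\theta\frac{|P_\theta(\epsilon)-E_XP_\theta(\epsilon)|}{na_\theta}\le\frac{C\sqrt{\log n}}n\,E_X\Big\{\|\epsilon-\epsilon'\|\,\Phi\Big(\frac{\epsilon+\epsilon'}2\Big)\Big\}\le Cn^{-\kappa}\log n.$$

Together with (S.6) and Markov's inequality, this proves the proposition on $\Gamma_n$.

**Step 3: leaving the net.** On $\Theta_n$ we have $h_l\ge v\ge1/n$ and $K_M\le Cn$. Moving $\theta$ to its nearest net point therefore changes $H^{-1}L_1^\top$ and $1/v$ by $O(n^{-4})$. It changes $K_M(x-t)$ by $O(n^{-3})$, uniformly in $x,t\in\Omega$.

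The denominators $d_\theta$ on $T$ stay bounded below, and on $\mathcal E_n$ so do the $\hat d_i$ with $w_i>0$. Hence $\Lambda_n$ and $a_\theta$ change by $O(n^{-3})$, and $\mathrm{CM}_n$ changes by at most $Cn^{-3}\max_jY_j^2=O_p(n^{-2})$. By (S.3), all these changes are uniformly $o_p(a_\theta)$. ∎

### S4. Proof of Theorem 1

Since $a_\theta\le C$, Proposition 1 and Lemma 1 give

$$\Lambda_n(\hat\theta)\le\Lambda_n(L_0,\hat h)+o_p(1)=o_p(1).$$

It thus suffices to rule out a nonrandom subsequence $\theta_n\in\Theta_n$ with $\Lambda_n(\theta_n)\to0$ and $\rho$ bounded away from zero. By compactness, we may assume that along it $L_2\to L_2^*$ with $L_0^\top L_2^*\ne0$. By (S.1), uniformly on $T$,

$$\beta_{\theta_n}(t)\to\frac{F_f(t,L_2^*)}{F_1(t,L_2^*)}-f(t).$$

The limit is continuous and $\int\beta_{\theta_n}^2wf_X\to0$, so the limit vanishes on the interior of $\Omega^\circ$. The ratio is unchanged when $t$ moves along a column of $L_2^*$. Hence $L_2^{*\top}\dot f=0$ on that interior, and (C4) gives $L_0^\top L_2^*=0$, a contradiction. ∎

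### S5. Proof of Theorem 2

Take any nonrandom sequence $\theta=\theta_n\in\Theta_n$ with $\rho\le\rho_n$. Both $|\beta_\theta|$ and $|\psi_\theta|/f_r$ are at most $C(\rho+\|h\|^2)$ almost everywhere on $T$, and $\nu_\theta\le C$. Lemma 1 and dominated convergence give

$$\Lambda_n(\theta)=\int\psi_\theta^2(t)\frac{w(t)f_X(t)}{f_r^2(u)}\,dt+\frac{R_2V_0}N+o(a_\theta).$$

The sequence was arbitrary, so this nonrandom expansion is uniform. Proposition 1 now gives (2.1). ∎
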